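\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}

\title{\textbf{A sharp threshold for two-way unbinding\\ of Gaussian vectors under bilinear binding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector symbolic architecture stores $L$ pairs of $N$-dimensional vectors by binding the two members of each pair and adding the results in a population of $N_c$ neurons. How large must $N_c$ be if either member of a pair is to be recalled from the other? We answer this question for independent Gaussian vectors and $L=o(N)$, with no restriction on the unbinding function. Bilinear binding has a sharp threshold at $N_c/N=2L^2/(L+1)$. Above it, an explicit sparse binding makes the mean-squared error tend to zero. At any fixed fraction below it, every bilinear binding has an error bounded away from zero, uniformly in $N$ and $L$. Random Gaussian binding and the best commutative bilinear binding have the threshold $2L-1$, which is larger for every $L\geq2$. General polynomial bindings of any fixed degree at least two have the threshold $L$. Bilinearity therefore costs exactly a factor $2L/(L+1)$ in the number of neurons. The lower bounds rest on a dimension-free inequality for estimation from noiseless polynomial measurements.
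\end{abstract}

\section{Introduction}

Someone who has just looked at a cluttered desk can say what was lying by the lamp, and can also say where the keys were. One memory answers both questions, so it must record which object belongs with which place. It must also hold several such associations at once. This paper is about the number of neurons that such a memory needs.

In a vector symbolic architecture \citep{smolensky,plate}, objects and places are vectors $a_\mu,b_\mu\in\R^N$, and a set of $L$ pairs is stored as
\begin{equation}\label{eq:c}
c=\sum_{\mu=1}^{L}\psi(a_\mu,b_\mu)\in\R^{N_c}.
\end{equation}
The binding operator $\psi$ is usually bilinear, so that it distributes over sums. The tensor product and the circular convolution of holographic reduced representations (HRR) are the standard examples. Unbinding means estimating $a_1$ from $c$ and the query $b_1$, or $b_1$ from $c$ and the query $a_1$.

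\citet{hs} asked which binding is best and how the smallest error depends on $L$ and $N_c$. They took both binding and unbinding to be bilinear, or ``quadratic'' in their terminology. They found that a binding built from the octonions improves on HRR for a few pairs, and that random binding is nearly optimal for many pairs. They also suggested that the quadratic form should be sufficient for Gaussian inputs. Their lower bound, however, is a property of the read-out as well as of the code. It leaves open how much $c$ actually retains, and whether random binding, or bilinear binding in general, is still a good choice when the read-out is free.

Below, we allow every unbinding function and determine the ratio $N_c/N$ at which the error can be made to vanish. For bilinear binding this ratio is $2L^2/(L+1)$. The value is not the one suggested by counting unknowns. Once the query is given, $(2L-1)N$ numbers remain unknown, and we show that $2L-1$ is indeed the threshold for random binding. A designed binding does better by writing part of the information at low amplitude on top of the rest. We prove that no bilinear binding can save more than this design does. We also show that a binding of degree two that is not bilinear reaches the ratio $L$.

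\section{Bilinear binding with unrestricted unbinding}

Except in Section~\ref{sec:general}, the vectors $a_1,\dots,a_L,b_1,\dots,b_L$ are independent with law $\mathcal N(0,I_N)$. For a binding $\psi$, define
\begin{equation}
\ell_a=\inf_g\frac1N\E\|a_1-g(c,b_1)\|^2,\qquad
\ell_b=\inf_g\frac1N\E\|b_1-g(c,a_1)\|^2,\qquad
\ell=\frac{\ell_a+\ell_b}{2}.
\end{equation}
The infima run over all Borel functions. We write $d=N_c/N$ for the expansion ratio.

Let us first see why a nonlinear read-out is needed when $L\geq2$. For bilinear $\psi$, write $\psi(a,b_1)=Ua$ and $\Sigma=\E\, UU^T$, and restrict $c$ to the range of $\Sigma$. The other pairs add independent centered noise with covariance $(L-1)\Sigma$. By Jensen's inequality, the best estimate that is linear in $c$ has error
\begin{equation}
\frac1N\E\tr\Big(I_N+\frac{U^T\Sigma^{-1}U}{L-1}\Big)^{-1}\geq\frac{L-1}{L-1+d}.
\end{equation}
This is a variant of the bound of \citet{hs}. It does not vanish at any finite $d$.

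We say that a class of bindings has \emph{critical ratio} $d_*(L)$ if the following two statements hold for every fixed $\eta\in(0,1)$, as $N\to\infty$ with $L/N\to0$. With $N_c=\lfloor(1+\eta)d_*N\rfloor$, the infimum of $\ell$ over the class tends to zero. With $N_c=\lfloor(1-\eta)d_*N\rfloor$, it stays bounded away from zero. \emph{Random binding} is the bilinear binding whose $N^2N_c$ coefficients are independent standard Gaussians, known to the read-out. For random binding, we replace the infimum over the class by the average over the coefficients.

\begin{theorem}\label{thm:main}
The critical ratio of bilinear binding is $d_*=2L^2/(L+1)$. More precisely:
\begin{enumerate}
\item[(a)] Let $N=k+(L+1)q$ with integers $k\geq L+2$ and $q\geq0$, and let $\varepsilon>0$. There is a bilinear binding with
\[
N_c=k^2+2L^2q\leq d_*N+k^2\qquad\text{and}\qquad \ell\leq\frac{L-1}{k-2}+\varepsilon .
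\]
\item[(b)] For all $N,L\geq1$ and $\eta\in(0,1)$, every bilinear binding with $N_c\leq(1-\eta)d_*N$ has $\ell\geq4^{-88/\eta^2}$.
\end{enumerate}
\end{theorem}

To get the upper half of the threshold from (a), choose $k$ within $L+1$ of $(L^2N)^{1/3}$ so that $L+1$ divides $N-k$. Then $(L-1)/(k-2)$ and the relative overhead $k^2/(d_*N)$ are both $O((L/N)^{1/3})$.

\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(a)] Commutative bilinear binding has critical ratio $2L-1$.
\item[(b)] Random binding has critical ratio $2L-1$.
\item[(c)] For each fixed $D\geq2$, binding by polynomials of degree at most $D$ has critical ratio $L$.
\end{enumerate}
\end{theorem}

For the small values of $L$ that are relevant to working memory, the critical ratios are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
Number of pairs $L$ & 1 & 2 & 3 & 4 & 7\\ \hline
Random, or commutative bilinear & 1 & 3 & 5 & 7 & 13\\
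Bilinear & 1 & $8/3$ & $9/2$ & $32/5$ & $49/4$\\
Polynomial of fixed degree $D\geq 2$ & 1 & 2 & 3 & 4 & 7
\end{tabular}
\end{center}

\section{The binding solution at the critical ratio}\label{sec:construction}

In this section we prove Theorem~\ref{thm:main}(a). Let $A$ and $B$ be the $N\times L$ matrices with columns $a_\mu$ and $b_\mu$. Choosing a bilinear binding amounts to choosing $N_c$ linear functions of the matrix
\[
X=\sum_\mu a_\mu b_\mu^T=AB^T .
\]
We write $X_{IJ}$ for the submatrix with rows $I$ and columns $J$.

\subsection{Layered binding}

Put $K=\{1,\dots,k\}$ and $K_0=\{1,\dots,L\}$. Let $A_0$ and $B_0$ consist of the first $L$ rows of $A$ and $B$. They are invertible almost surely, and so is $X_0=X_{K_0K_0}=A_0B_0^T$. For $u\in\R^L$, let $C(u)$ be the matrix of circular convolution with $u$. Since convolution is commutative, $C(u)w=C(w)u$.

Divide the indices outside $K$ into $q$ groups. Each group consists of a set $I$ of $L$ indices and one further index $s$. Fix a small $\delta\in(0,1]$. The composition $c$ consists of the block $X_{KK}$ and, for each group, the two $L\times L$ matrices
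\begin{equation}\label{eq:layer}
Y=X_{IK_0}+\delta\,C\big(X_{K_0s}\big),\qquad
Y'=(X^T)_{IK_0}+\delta\,C\big((X^T)_{K_0s}\big).
\end{equation}
This uses $k^2+2L^2q$ neurons, and each neuron computes at most two products per pair. A group spends $2L^2$ neurons on $L+1$ coordinates, which gives the ratio $d_*$.

\subsection{Unbinding}

The construction is symmetric in $a$ and $b$, so it is enough to treat the query $b_1$. We first recover the short row $X_{iK_0}$ for every index $i$. For $i\in K$ this row is stored. For $i\in I$ we use the corresponding row of $Y$, which tends to $X_{iK_0}$ as $\delta\to0$.

The row $X_{sK_0}$ appears only in the weak term of $Y'$, and we use the query to remove the strong term. Compute
\begin{equation}\label{eq:w}
w=(X_0^T)^{-1}(b_1)_{K_0}=(A_0^T)^{-1}e_1,
\end{equation}
where $e_1$ is the first unit vector of $\R^L$. If $B_I$ denotes the rows of $B$ indexed by $I$, then $(X^T)_{IK_0}w=B_IA_0^Tw=(b_1)_I$. Hence
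\begin{equation}
Y'w-(b_1)_I=\delta\,C(w)\,(X^T)_{K_0s}.
\end{equation}
The determinant of $C(w)$ is a rational function of $A_0$ that equals $1$ at $A_0=I_L$. It is therefore nonzero almost surely, and the last equation gives $X_{sK_0}$ exactly.

Next, we lengthen each row by the identity $X_{iK}=X_{iK_0}X_0^{-1}X_{K_0K}$, which follows from $X=AB^T$. Writing $v=(b_1)_K$, we output
\begin{equation}\label{eq:readout}
\widehat a_i=\frac{X_{iK}\,v}{\|v\|^2+L-1}.
\end{equation}
Suppose first that the rows are exact. Given $v$, the numerator is $\|v\|^2(a_1)_i$ plus an independent centered term of variance $(L-1)\|v\|^2$. Thus
\begin{equation}\label{eq:crosstalk}
\E\big(\widehat a_i-(a_1)_i\big)^2=\E\,\frac{L-1}{\|v\|^2+L-1}\leq\frac{L-1}{k-2},
\end{equation}
where we used $\E\|v\|^{-2}=1/(k-2)$.

The estimate computed from Eq.~\ref{eq:layer} converges almost surely to $\widehat a_i$ as $\delta\to0$. Clip it to an interval $[-R,R]$. By dominated convergence, its error tends to that of the clipped $\widehat a_i$ as $\delta\to0$. The latter tends to the left side of Eq.~\ref{eq:crosstalk} as $R\to\infty$. Choosing $R$ large and then $\delta$ small proves Theorem~\ref{thm:main}(a).

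\subsection{Finite precision}

The estimate of one coordinate involves only the indices in $K$ and in one group, and all groups have the same law. Hence $R$ and $\delta$ can be chosen in terms of $L$, $k$ and $\varepsilon$ alone. For fixed $\delta$, the estimate is a clipped rational function that is almost surely continuous at the true data. So dominated convergence also shows that the bound in Theorem~\ref{thm:main}(a) survives small independent Gaussian noise on every entry of $c$ and of the query. The admissible noise level depends only on $L$, $k$ and $\varepsilon$, and each entry of $c$ has variance at most $2L$. For a fixed number of pairs and a fixed target error, the required signal-to-noise ratio thus does not grow with $N$, and unbinding takes $O(N)$ arithmetic operations.

\section{Lower bound on the unbinding error}

We now prove Theorem~\ref{thm:main}(b). Layered binding shows that a count of dimensions cannot suffice, because an arbitrarily weak term can carry essential information. The proof must also cover discontinuous read-outs, and its constants must not depend on $N$. We first relate the error to the changes of the input that the read-out cannot detect to first order. We then show that there are many such changes.

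\subsection{From the Jacobian to the error}

For a set $S$ of coordinates, let $\pi_S$ be the orthogonal projection onto those coordinates. The following inequality is proved in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
Let $F:\R^n\to\R^m$ have polynomial components of degree at most $D$, where $D\geq1$. Let $\Pi(x)$ be the orthogonal projection onto the kernel of the Jacobian $F'(x)$. Let $x$ be a random vector with $\E\|x\|^2\leq n$ whose Kullback--Leibler divergence from $\mathcal N(0,I_n)$ is at most $\kappa n$. Suppose that $S\subseteq\{1,\dots,n\}$ satisfies
\[
\lambda=\frac1n\E\tr\big(\pi_S\Pi(x)\big)>0 .
\]
Then every Borel function $f:\R^m\to\R^S$ satisfies
\[
\frac1n\E\|x_S-f(F(x))\|^2\geq\big(e^{2\kappa}(2D)^{11}\big)^{-1/\lambda}.
\]
\end{theorem}

The bound does not depend on $n$, on $m$, or on the sizes of the coefficients of $F$. For standard Gaussian inputs, $\kappa=0$.

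Let $\psi$ be any polynomial binding of degree at most $D$. Collect all $2L$ vectors into $x\in\R^n$, with $n=2LN$. For $0\leq j\leq L$, let $V_j(x)$ be the kernel of the Jacobian of
\[
F_j(x)=(c,b_1,\dots,b_j),
\]
and let $\Pi_j$ be the orthogonal projection onto it. Define
\begin{equation}
\alpha_j=\frac1N\E\tr(\pi_{a_1}\Pi_j)\in[0,1].
\end{equation}
This is the fraction of $a_1$ that $c$ and $j$ queries leave undetermined to first order. Define $\beta_j$ in the same way, with the roles of $a$ and $b$ exchanged.

Take $j\geq1$, and let $S$ be the set of coordinates of $a_1,\dots,a_j$. The composition is symmetric in the pairs. Hence $\lambda=j\alpha_j/(2L)$ for the map $F_j$, and a read-out $g$ has the same error on each of the queries $b_1,\dots,b_j$. Apply Theorem~\ref{thm:poly} to $f=(g(c,b_1),\dots,g(c,b_j))$ and take the infimum over $g$. If $\alpha_j>0$, this gives
\begin{equation}\label{eq:transfer}
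\ell\geq\frac{j}{2L}\,\ell_a\geq(2D)^{-22L/(j\alpha_j)}.
\end{equation}
The same bound on $\ell$ holds with $\beta_j$ in place of $\alpha_j$.

\subsection{Undetected directions under bilinear binding}

\begin{lemma}\label{lem:local}
For every bilinear binding and $1\leq j\leq L$,
\[
\frac{\alpha_j+\beta_j}{2}\geq1-\frac{(L+j)\,d}{2L^2}.
\]
\end{lemma}

\begin{proof}
By bilinearity, $V_j$ consists of the variations $(\dot a_\mu,\dot b_\mu)_{\mu=1}^L$ that satisfy
\begin{equation}\label{eq:kernel}
\dot b_1=\dots=\dot b_j=0,\qquad
\sum_{\mu=1}^L\psi(\dot a_\mu,b_\mu)+\sum_{\mu=j+1}^L\psi(a_\mu,\dot b_\mu)=0 .
\end{equation}
Exchange the values of $b_1$ and $b_\nu$, leaving every $a_\mu$ in place. This preserves the law of $x$. Its only effect on the solution space of Eq.~\ref{eq:kernel} is to exchange the coordinates $\dot a_1$ and $\dot a_\nu$. Therefore $\E\tr(\pi_{a_\nu}\Pi_j)=N\alpha_j$ for \emph{every} $\nu$, including the pairs that were not queried.

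Since $V_j\subseteq V_0$, we have $\E\tr(\pi_{b_\nu}\Pi_j)\leq N\beta_0$. This trace is zero for $\nu\leq j$. Adding the traces of all $2L$ blocks gives
\[
\E\dim V_j\leq LN\alpha_j+(L-j)N\beta_0 .
\]
On the other hand, $\dim V_j\geq\dim V_0-jN$ and $\E\dim V_0=LN(\alpha_0+\beta_0)$. It follows that
\[
L\alpha_j\geq L\alpha_0+j\beta_0-j .
\]
Add the same inequality with $a$ and $b$ exchanged. Because $\dim V_0\geq2LN-N_c$, we have $\alpha_0+\beta_0\geq2-d/L$, and so
\[
L(\alpha_j+\beta_j)\geq(L+j)\Big(2-\frac dL\Big)-2j=2L-\frac{(L+j)\,d}{L}.\qedhere
\]
\end{proof}

At $j=1$ the bound in the lemma is $1-d/d_*$, which already locates the threshold for fixed $L$. To obtain a constant that is independent of $L$, suppose that $d\leq(1-\eta)d_*$ and take
\begin{equation}\label{eq:j}
j=\lceil\eta L/2\rceil .
\end{equation}
Then $L+j\leq(1+\eta/2)(L+1)$, and the lemma gives
\[
\max(\alpha_j,\beta_j)\geq1-(1-\eta)(1+\eta/2)\geq\eta/2 .
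\]
Equation~\ref{eq:transfer} with $D=2$ now yields $\ell\geq4^{-88/\eta^2}$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Extension to non-Gaussian inputs}\label{sec:general}

Suppose that all coordinates are drawn independently from a fixed density with mean zero, variance one and finite divergence $\kappa$ from $\mathcal N(0,1)$. The critical ratio of bilinear binding is then still $2L^2/(L+1)$. Indeed, Lemma~\ref{lem:local} used only invariance under permutations, so the lower bound holds with the constant $(4^{11}e^{2\kappa})^{-8/\eta^2}$. Section~\ref{sec:construction} used Gaussianity only for the last inequality in Eq.~\ref{eq:crosstalk}. The middle term of that equation tends to zero as $k/L\to\infty$, by the law of large numbers and bounded convergence.

\section{Comparison with other binding methods}

In this section we prove Theorem~\ref{thm:other}. Two calculations for random coefficients are given in Appendix~\ref{app:random}.

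\subsection{Commutative binding}

HRR and the Hadamard product satisfy $\psi(a,b)=\psi(b,a)$. For any bilinear binding with this property, Eq.~\ref{eq:kernel} has a further symmetry. Exchanging the values of $b_1$ and $a_\nu$, for $\nu>j$, exchanges the coordinates $\dot a_1$ and $\dot b_\nu$. All $2L-j$ free blocks therefore have the same expected trace, and
\[
(2L-j)N\alpha_j=\E\dim V_j\geq(2L-j)N-N_c .
\]
Let $d\leq(1-\eta)(2L-1)$, and take $j$ from Eq.~\ref{eq:j}. Then $2L-j\geq(1-\eta/2)(2L-1)$, so
\begin{equation}\label{eq:comm}
1-\frac{d}{2L-j}\geq\frac\eta2 .
\end{equation}
Thus $\alpha_j\geq\eta/2$, and Eq.~\ref{eq:transfer} gives $\ell\geq4^{-88/\eta^2}$. Conversely, if $N_c>(2L-1)N$, a symmetrized random binding has $\ell=O(L/N)$ (Appendix~\ref{app:above}). This proves part (a).

\subsection{Random binding}

If $N_c>(2L-1)N$, random binding has $\ell\leq(L-1)/(N-2)$ almost surely (Appendix~\ref{app:above}). Now let $d\leq(1-\eta)(2L-1)$, and take $j$ from Eq.~\ref{eq:j}. Appendix~\ref{app:below} shows that the average of $\alpha_j$ over the coefficients is at least $\eta/2-o(1)$, and hence at least $3\eta/8$ for large $N$. Since $\alpha_j\leq1$, we have $\alpha_j\geq\eta/4$ with probability at least $\eta/8$. By Eq.~\ref{eq:transfer}, the average error is at least $(\eta/8)\,4^{-176/\eta^2}$. This proves part (b).

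\subsection{Binding that is not bilinear}

\citet{hs} observed that the sum $a+b$ stores one pair without loss but behaves poorly for several pairs. The sums can be kept apart by attaching a short tag to each. For $N\geq L$, let $u=a_{K_0}$ and $v=b_{K_0}$, and set
\begin{equation}
\psi(a,b)=\big((a+b)u^T,\;uv^T\big).
\end{equation}
This binding has degree two and uses $N_c=LN+L^2$ neurons. The composition consists of $Z=(A+B)A_0^T$ and $X_0=A_0B_0^T$. The first $L$ rows of $Z$ form the matrix $A_0A_0^T+X_0^T$, so $A_0A_0^T$ is also known. The vector $w=(A_0^T)^{-1}e_1$ can now be computed from either query. From $b_1$ it is given by Eq.~\ref{eq:w}, and from $a_1$ it is $(A_0A_0^T)^{-1}(a_1)_{K_0}$. Since $Zw=a_1+b_1$, subtracting the query returns its partner exactly. Thus $\ell=0$.

Conversely, let $\psi$ have degree at most $D$ and let $d\leq(1-\eta)L$. The space $V_L$ involves only variations of the $a_\mu$, and its dimension is at least $LN-N_c$. By symmetry in the pairs, $\alpha_L\geq1-d/L\geq\eta$. Equation~\ref{eq:transfer} gives $\ell\geq(2D)^{-22/\eta}$, which proves part (c).

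\section{Discussion}

We determined how many neurons are needed for two-way recall of Gaussian pairs with vanishing error, when $L\ll N$ and the read-out is unrestricted. The results bear on two conclusions of \citet{hs}. Their finding that random binding is nearly optimal for many pairs has a counterpart here, since $(2L-1)/d_*\to1$. For each fixed $L\geq2$, however, a structured binding is strictly better, and such a binding cannot be commutative. Their expectation that the bilinear form is sufficient for Gaussian inputs does not hold under this criterion. Allowing products of two coordinates of the same vector reduces the number of neurons by the factor $2L/(L+1)$, and no higher fixed degree reduces it further.

Many capacity results for vector symbolic architectures concern symbols from a finite dictionary \citep{frady,clarkson}. Nonlinear read-outs, including interference cancellation, have been studied in that setting by \citet{kleyko}. \citet{qiu} characterized the tensor product by errorless unbinding of orthonormal embeddings. Our vectors are continuous, and a small error is allowed.

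The closest upper bounds come from low-rank matrix recovery. Generic measurements determine a rank-$L$ matrix $X$ almost surely once $N_c>(2N-L)L$ \citep{eldar,riegler}, which corresponds to the ratio $2L$. Appendix~\ref{app:above} is that argument with the query taken into account. Layered binding combines two known devices. One is the reconstruction of a low-rank matrix from a few rows and columns \citep{goreinov,wagner}. The other is superposition coding \citep{cover}, together with cancellation of a message that the receiver already knows \citep{kramer}.

On the side of lower bounds, the theory of noiseless analog compression gives converses for linear encoders or for Lipschitz decoders \citep{wu10,wu12,alberti}. Theorem~\ref{thm:poly} treats polynomial encoders, arbitrary decoders and a constant level of distortion, and to our knowledge it is new. Its proof borrows from quantitative real algebraic geometry the method of choosing one point on each level set and bounding volumes by B\'ezout's theorem \citep{yomdin}. The additional step is to include the dual variables $p$ of Lemma~\ref{lem:values} in this choice. This controls the Jacobian with no assumption on its conditioning.

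Several questions remain open. The constant in Theorem~\ref{thm:main}(b) is very small. It locates the threshold, but we have not determined the optimal error below the threshold. Layered binding needs a high signal-to-noise ratio and a read-out that inverts small matrices, so the best code at realistic neural noise levels may look different. Finally, the exchange in Lemma~\ref{lem:local} is special to pairs, and we do not know the critical ratio for multilinear binding of three or more vectors.

\appendix
\section*{{\LARGE Appendix}}

\section{Estimation from polynomial measurements}\label{app:poly}

Here we prove Theorem~\ref{thm:poly}. We use Sard's theorem and the area and coarea formulas \citep{federer}, and two standard facts \citep{milnor}:
\begin{itemize}
\item (B\'ezout) A system of $u$ real polynomial equations in $u$ unknowns has at most $\Delta$ solutions at which its Jacobian is invertible, where $\Delta$ is the product of the degrees.
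\item (Milnor) A subset of $\R^n$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{n-1}\leq(2D)^n$ connected components.
\end{itemize}
A value with empty preimage counts as a regular value.

\subsection{Integration by counting solutions}

\begin{lemma}\label{lem:count}
Let $M\subseteq\R^u$ be the preimage of a regular value under a polynomial map to $\R^{u-h}$. Let $\phi=(\phi_1,\dots,\phi_h)$ be further polynomials, and let $\Delta$ bound the product of the degrees of all $u$ polynomials. Then
\[
\int_M e^{-\|\phi\|^2/2}\,|\dd\phi_1\wedge\dots\wedge\dd\phi_h|\leq(2\pi)^{h/2}\Delta .
\]
\end{lemma}

\begin{proof}
By the area formula, the integral equals $\int_{\R^h}e^{-\|z\|^2/2}\,\#(z)\,\dd z$. Here $\#(z)$ is the number of points of $M$ at which $\phi=z$ and the derivative of $\phi|_M$ is invertible. Each such point solves a system of $u$ polynomial equations with invertible Jacobian. Hence $\#(z)\leq\Delta$.
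\end{proof}

In the next two subsections, $G:\R^n\to\R^r$ is a polynomial map of degree at most $D$, with $1\leq r<n$. We put
\[
J(x)=\det\big(G'(x)G'(x)^T\big)^{1/2},\qquad Z_v=G^{-1}(v).
\]

\subsection{The integral over measured values}

For Gaussian $x$, the conditional density on $Z_v$ is proportional to $e^{-\|x\|^2/2}/J(x)$. It could be sharply peaked where $J$ is small. The next lemma bounds the height of the peak, integrated over $v$.

\begin{lemma}\label{lem:values}
Let $\rho(v)=\sup\{e^{-\|x\|^2/2}/J(x):x\in Z_v,\ J(x)>0\}$, with $\sup\emptyset=0$. Then
\[
\int_{\R^r}\rho(v)\,\dd v\leq(2\pi)^{r/2}(2D)^{2n}.
\]
\end{lemma}

\begin{proof}
For $y\in\R^n$, define $\rho_y$ in the same way with $\|x-y\|$ in place of $\|x\|$. By the implicit function theorem, $\rho_y$ is lower semicontinuous and hence measurable. Moreover $\rho\leq\liminf\rho_{y_i}$ whenever $y_i\to0$. By Fatou's lemma, it suffices to prove the bound for $\rho_y$ for almost every $y$.

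Introduce variables $p,\nu\in\R^r$, and set
\[
\xi=G'(x)^Tp,\qquad
H(x,p)=\tfrac12\|x-y\|^2+\tfrac12\|\xi\|^2,\qquad
\Theta(x,p,\nu)=x+\tfrac12\nabla_x\|\xi\|^2-G'(x)^T\nu .
\]
The components of $\xi$ have degree at most $D$, and those of $\Theta$ have degree less than $2D$. The map $\Theta$ does not depend on $y$. By Sard's theorem, we may assume that $y$ is a regular value of $\Theta$. Then $M=\Theta^{-1}(y)$ is a smooth manifold of dimension $2r$ in $\R^{n+2r}$.

Let $v$ be a regular value of $G$ with $Z_v\neq\emptyset$, and let $p\in\R^r$. The function $H(\cdot,p)$ is coercive, so it attains a minimum $H_*(v,p)$ on the closed set $Z_v$. By the Lagrange multiplier rule, a minimizer $x$ satisfies $(x,p,\nu)\in M$ for some $\nu$. For all other $v$, put $H_*=\infty$. The area formula for the map $(G,p):M\to\R^{2r}$ gives
\begin{equation}\label{eq:area}
\iint e^{-H_*(v,p)}\,\dd p\,\dd v\leq\int_M e^{-H}\,\Big|\bigwedge_{l=1}^r\dd p_l\wedge\dd G_l\Big| .
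\end{equation}

We bound the left side from below. For a regular value $v$ and any $x\in Z_v$,
\[
\int e^{-H_*(v,p)}\,\dd p\geq\int e^{-H(x,p)}\,\dd p=(2\pi)^{r/2}\,\frac{e^{-\|x-y\|^2/2}}{J(x)} .
\]
Take the supremum over $x\in Z_v$. Since almost every $v$ is regular, the left side of Eq.~\ref{eq:area} is at least $(2\pi)^{r/2}\int\rho_y$.

For the right side, the definition of $\xi$ gives $\sum_lp_l\,\dd G_l=\sum_i\xi_i\,\dd x_i$. Taking the exterior derivative, and then the $r$-th exterior power divided by $r!$, we obtain
\begin{equation}\label{eq:symplectic}
\bigwedge_{l=1}^r\dd p_l\wedge\dd G_l=\sum_{|I|=r}\ \bigwedge_{i\in I}\dd\xi_i\wedge\dd x_i .
\end{equation}
For each $I\subseteq\{1,\dots,n\}$ in this sum, apply Lemma~\ref{lem:count} on $M$ to the $2r$ polynomials $\phi=(\xi_i,\,x_i-y_i)_{i\in I}$. We have $H\geq\|\phi\|^2/2$, and we may take $\Delta=(2D)^nD^r$. The right side of Eq.~\ref{eq:area} is therefore at most
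\[
\binom nr(2D)^nD^r(2\pi)^r\leq(2D)^{2n}(2\pi)^r .
\]
Dividing by $(2\pi)^{r/2}$ proves the lemma.
\end{proof}

\subsection{The integral over one level set}

\begin{lemma}\label{lem:level}
Let $v$ be a regular value of $G$. For $x\in Z_v$, let $\tau(x)=\tr(\pi_S\Pi(x))$, where $\Pi(x)$ is the orthogonal projection onto $\ker G'(x)$. For every $z\in\R^S$ and $t\in(0,1]$,
\[
\int_{Z_v}t^{-\tau(x)}\exp\Big(-\frac{\|x_S-z\|^2}{2t^2}-\frac{\|x_{S^c}\|^2}{2}\Big)\,\dd\mathrm{vol}(x)\leq(2\pi)^{(n-r)/2}(2D)^n .
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=((x_S-z)/t,\,x_{S^c})\in\R^n$. Let the columns of $O$ be an orthonormal basis of the tangent space $\ker G'(x)$. On this space, $\phi$ multiplies volume by
\[
\det\big(I_{n-r}+(t^{-2}-1)\,O^T\pi_SO\big)^{1/2}.
\]
The eigenvalues $\theta$ of $O^T\pi_SO$ lie in $[0,1]$ and add up to $\tau(x)$. By convexity in $\theta$, we have $t^{-2\theta}\leq1+(t^{-2}-1)\theta$. So the volume factor is at least $t^{-\tau(x)}$. The Cauchy--Binet formula now gives
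\[
t^{-\tau}\,\dd\mathrm{vol}\leq\sum_{|I|=n-r}\Big|\bigwedge_{i\in I}\dd\phi_i\Big| .
\]
Multiply by $e^{-\|\phi\|^2/2}$, which is at most $e^{-\|\phi_I\|^2/2}$. Apply Lemma~\ref{lem:count} to each term with $\Delta=D^r$. The claim follows because $\binom nrD^r\leq(2D)^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

Let $\gamma=\mathcal N(0,I_n)$ and $\tau(x)=\tr(\pi_S\Pi(x))$. For $t\in(0,1]$, define
\[
W(x)=\tau(x)\log\frac1t-\frac{\|x_S-f(F(x))\|^2}{2t^2}-\frac{\|x_{S^c}\|^2}{2}.
\]
We claim that
\begin{equation}\label{eq:moment}
\int e^W\,\dd\gamma\leq(2D)^{4n}.
\end{equation}

Let $r$ be the maximal rank of $F'$. The law of $x$ has a density, so $r=n$ would give $\lambda=0$, contrary to assumption. If $r=0$, then $F$ is constant and $\tau=|S|$, so $\int e^W\dd\gamma\leq(2\pi)^{-n/2}\int e^W\dd x=1$.

In the remaining case, choose $r$ components $G$ of $F$ whose Jacobian has rank $r$ at some point. Then $J^2$ is a nonzero polynomial, so $J>0$ almost everywhere. Let $v$ be a regular value of $G$. Since $r$ is maximal, $\ker F'=\ker G'$ at every point of $Z_v$. Hence $F$ is constant on each connected component of $Z_v$. By Milnor's bound, $f\circ F$ takes at most $(2D)^n$ values on $Z_v$. Summing Lemma~\ref{lem:level} over these values gives
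\[
\int_{Z_v}e^W\,\dd\mathrm{vol}\leq(2\pi)^{(n-r)/2}(2D)^{2n}.
\]
By the coarea formula, Sard's theorem and Lemma~\ref{lem:values},
\begin{align*}
\int e^W\,\dd\gamma
&=(2\pi)^{-n/2}\int_{\R^r}\int_{Z_v}e^{W(x)}\,\frac{e^{-\|x\|^2/2}}{J(x)}\,\dd\mathrm{vol}(x)\,\dd v\\
&\leq(2\pi)^{-r/2}(2D)^{2n}\int_{\R^r}\rho(v)\,\dd v\;\leq\;(2D)^{4n}.
\end{align*}
This proves Eq.~\ref{eq:moment}.

Now let $\varepsilon=n^{-1}\E\|x_S-f(F(x))\|^2$. We may assume that $\varepsilon<1$. Take any $t$ with $\varepsilon<t^2\leq1$. Then $W$ is integrable, and $\E W\geq n\lambda\log(1/t)-n$. If $h$ is the density of $x$ with respect to $\gamma$, Jensen's inequality gives $\E[W-\log h]\leq\log\int e^W\dd\gamma$. Since $\E\log h\leq\kappa n$, Eq.~\ref{eq:moment} yields
\[
\lambda\log\frac1t\leq1+\kappa+4\log(2D).
\]
Thus $t^2\geq(e^{2+2\kappa}(2D)^8)^{-1/\lambda}$. Letting $t^2$ decrease to $\varepsilon$ and using $e^2<(2D)^3$ proves the theorem.\qed

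\section{Performance of random binding}\label{app:random}

We regard the Gaussian coefficients as a linear map $P:\R^{N\times N}\to\R^{N_c}$, so that $c=P(X)$.

\subsection{Above the threshold}\label{app:above}

Let $N_c>(2L-1)N$ and $N\geq3$, and fix the stored vectors. The matrices compatible with the query $b_1$ form the semialgebraic set
\[
\mathcal X=\Big\{a_1'b_1^T+\sum_{\mu=2}^La_\mu'(b_\mu')^T:\ a'_\mu,b'_\mu\in\R^N\Big\},
\]
which has dimension at most $(2L-1)N$. For each $X'\neq X$, the equation $P(X'-X)=0$ imposes $N_c$ independent linear conditions on $P$. The set of pairs $(X',P)$ that satisfy it with $X'\in\mathcal X\setminus\{X\}$ therefore has dimension at most $(2L-1)N+N^2N_c-N_c$. This is less than $N^2N_c$, so its projection to the space of maps $P$ has measure zero.

By Fubini's theorem, for almost every $P$, the matrix $X$ is almost surely the only element of $\mathcal X$ with image $c$. The rule that selects this element when it is unique is semialgebraic, and hence Borel. The estimate $Xb_1/\|b_1\|^2$ has error $(L-1)/(N-2)$ per coordinate. The other query is treated in the same way.

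For the commutative binding $\psi(a,b)=P(ab^T+ba^T)$, the same argument recovers $X+X^T$. We then use the estimate $(X+X^T)b_1/\|b_1\|^2$. The extra term $X^Tb_1/\|b_1\|^2$ has mean square $1/N+(L-1)/(N-2)$ per coordinate, so $\ell=O(L/N)$.

\subsection{Below the threshold}\label{app:below}

Let $d\leq(1-\eta)(2L-1)$, take $j$ from Eq.~\ref{eq:j}, and let $N\to\infty$ with $L/N\to0$. Condition on $A$ and $B$. Let $\mathcal W$ be the space of variations $(\dot A,\dot B)$ such that $A^T\dot A=0$, $B^T\dot B=0$, and the first $j$ columns of $\dot B$ vanish. It is the orthogonal sum of $2L-j$ blocks of dimension $N-L$. By Eq.~\ref{eq:comm}, its dimension exceeds $N_c$ for large $N$.

On $\mathcal W$, consider the map $\Lambda(\dot A,\dot B)=\dot AB^T+A\dot B^T$. Its two terms are orthogonal, so its singular values lie between the smallest and the largest singular values of $A$ and $B$. The singular values of an $N\times L$ standard Gaussian matrix lie within $\sqrt L+u$ of $\sqrt N$, except with probability at most $2e^{-u^2/2}$ \citep{davidson}. Thus the polar decomposition has the form $\Lambda=\sqrt N\,OT$, where $O$ is an isometry and $\|T-\mathrm{Id}\|\to0$ in probability.

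The map $PO$ is a standard Gaussian matrix, so its kernel $\mathcal E$ is a uniformly distributed subspace of codimension $N_c$ in $\mathcal W$. We have $T^{-1}\mathcal E\subseteq V_j$. The orthogonal projections onto $T^{-1}\mathcal E$ and onto $\mathcal E$ differ in operator norm by a quantity that is at most one and tends to zero in probability. The expected projection onto $\mathcal E$ is $1-N_c/\dim\mathcal W$ times the identity of $\mathcal W$. Averaging over $P$, $A$ and $B$, we conclude that
\[
\E_P\,\alpha_j\geq\frac{N-L}{N}\Big(1-\frac{N_c}{(2L-j)(N-L)}\Big)-o(1)=1-\frac{d}{2L-j}-o(1).
\]
By Eq.~\ref{eq:comm}, the right side is at least $\eta/2-o(1)$.

\begin{thebibliography}{99}

\bibitem[Alberti et~al.(2018)]{alberti}
Alberti, G., B\"olcskei, H., De~Lellis, C., Koliander, G., and Riegler, E. (2018). Lossless analog compression. arXiv:1803.06887.

\bibitem[Clarkson et~al.(2023)]{clarkson}
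Clarkson, K.~L., Ubaru, S., and Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

\bibitem[Cover(1972)]{cover}
Cover, T.~M. (1972). Broadcast channels. \emph{IEEE Transactions on Information Theory}, 18:2--14.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland.

\bibitem[Eldar et~al.(2011)]{eldar}
Eldar, Y.~C., Needell, D., and Plan, Y. (2011). Unicity conditions for low-rank matrix recovery. arXiv:1103.5479.

\bibitem[Federer(1969)]{federer}
Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

\bibitem[Frady et~al.(2018)]{frady}
Frady, E.~P., Kleyko, D., and Sommer, F.~T. (2018). A theory of sequence indexing and working memory in recurrent neural networks. \emph{Neural Computation}, 30(6).

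\bibitem[Goreinov et~al.(1997)]{goreinov}
Goreinov, S.~A., Tyrtyshnikov, E.~E., and Zamarashkin, N.~L. (1997). A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261:1--21.

\bibitem[Hiratani and Sompolinsky(2022)]{hs}
Hiratani, N. and Sompolinsky, H. (2022). Optimal quadratic binding for relational reasoning in vector symbolic neural architectures. arXiv:2204.07186.

\bibitem[Kleyko et~al.(2023)]{kleyko}
Kleyko, D., Bybee, C., Huang, P.-C., Kymn, C.~J., Olshausen, B.~A., Frady, E.~P., and Sommer, F.~T. (2023). Efficient decoding of compositional structure in holistic representations. \emph{Neural Computation}, 35(7).

\bibitem[Kramer and Shamai(2007)]{kramer}
Kramer, G. and Shamai, S. (2007). Capacity for classes of broadcast channels with receiver side information. In \emph{IEEE Information Theory Workshop}.

\bibitem[Milnor(1964)]{milnor}
Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proceedings of the American Mathematical Society}, 15:275--280.

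\bibitem[Plate(1995)]{plate}
Plate, T.~A. (1995). Holographic reduced representations. \emph{IEEE Transactions on Neural Networks}, 6:623--641.

\bibitem[Qiu(2023)]{qiu}
Qiu, F. (2023). Tensor products and hyperdimensional computing. arXiv:2305.10572.

\bibitem[Riegler et~al.(2015)]{riegler}
Riegler, E., Stotz, D., and B\"olcskei, H. (2015). Information-theoretic limits of matrix completion. arXiv:1504.04970.

\bibitem[Smolensky(1990)]{smolensky}
Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. \emph{Artificial Intelligence}, 46:159--216.

\bibitem[Wagner and Zuk(2015)]{wagner}
Wagner, A. and Zuk, O. (2015). Low-rank matrix recovery from row-and-column affine measurements. arXiv:1505.06292.

\bibitem[Wu and Verd\'u(2010)]{wu10}
Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Transactions on Information Theory}, 56(8).

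\bibitem[Wu and Verd\'u(2012)]{wu12}
Wu, Y. and Verd\'u, S. (2012). Optimal phase transitions in compressed sensing. arXiv:1111.6822.

\bibitem[Yomdin and Comte(2004)]{yomdin}
Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}

\end{document}
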